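# Decision Markets with Interested Traders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a principal who makes $T$ decisions in turn, each among $K$ actions, on the advice of $n$ traders. Every trader may have a stake in what he decides. The traders can talk and threaten one another, they cannot be fined, and the principal does not know which of them know anything. We construct decision markets, with sealed reports and a randomized decision rule, whose average regret vanishes in every Nash equilibrium. We assume that two traders know the true success probabilities and have stakes of at most $S$. The others may behave arbitrarily. Our first market pays out $O(S\log T)$ in total and has regret $O(\sqrt{nKT}\log(nKT))$. Our second pays out at most $3S$ and has regret $O(\sqrt K\,T^{7/8}\log^{1/4}(nKT))$. It extends, with a budget of $3KS$, to the case where each action is understood by its own group of $2K$ such traders. We also prove two limits. One informed trader is not enough when the budget is a fixed multiple of her stake. With many traders, a deterministic market that discards reports on untaken actions fails even when the informed traders are truthful.

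**Keywords:** Decision Markets, Collusion, Repeated Games, Elicitation

## 1. INTRODUCTION

A decision market asks traders how likely each action is to succeed and then acts on the resulting prices. Most of the theory assumes that traders do not care which action is taken. In practice, the people who know whether a project will work are often the people whose jobs depend on it. They also meet repeatedly, so they can agree to keep quiet and punish anyone who speaks up.

Othman and Sandholm [2010], who began the formal study of incentives in decision markets, closed by asking what happens when the agents are interested in the action. They also asked what randomization can add, and how far their no-trade phenomenon reaches. In that phenomenon, an agent leaves a wrong price alone because correcting it would change the decision to her cost. With interested traders the same thing happens quite generally. A correction earns a small profit, and the reaction to it can cost the trader her whole stake.

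The obvious remedy is to pay every trader enough to outweigh her stake. But then the cost grows with the number of traders, most of whom may know nothing. We show that a budget comparable to *one* trader's stake is enough, provided that two informed traders compete for it. The principal need not know who they are. The other traders may be numerous, equally well informed, and willing to forgo any payment to harm him.

The idea is to give a truthful report almost no visible effect until it has already won the entire prize. Prices are set by one account, the *dealer*, and other accounts bet against it in secret. An account that proves the dealer wrong replaces it, and the last dealer is paid. A cartel that learns of a defection then learns too late, because a truthful dealer is almost never displaced. Nor can the cartel prevent defections by handing out the prize, because each of two informed traders could take all of it.

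This suffices when there are few traders (Theorem 3). When there are many, hostile accounts can take turns as dealer indefinitely. Our main result (Theorem 4) adds an opening phase that cuts the field down while keeping any single account nearly invisible. Its average regret vanishes even when the number of traders is exponential in a power of $T$.

We first describe the setting and three obstacles that shape the design. We then construct the markets and conclude with open questions.

## 2. ELICITING FROM INTERESTED AGENTS

### 2.1 Setting

Let $n,K,T\ge2$. In round $t$, action $a$ has success probability $\mu_t(a)\in[0,1]$. The traders may exchange messages, and then each sends the principal a sealed report. The principal takes an action $a_t$ according to a rule to which he has committed. The outcome $r_t\in\{0,1\}$ is drawn afresh with mean $\mu_t(a_t)$, so nobody can predict it better than $\mu_t$ does.

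The *public record* consists of the actions, the outcomes, and anything the market announces. Let $\omega$ collect the randomness of nature and of the traders, including any device they use to correlate. It is independent of the principal's coins and the outcome draws. The vector $\mu_t$ and the traders' signals are arbitrary functions of $\omega$ and the earlier public record. Once strategies are fixed, so are all messages and reports.

*Definition 1.* A market has *budget* $B$ if its final payments satisfy $z_i\ge0$ and $\sum_i z_i\le B$. Trader $i$ has utility $u_i=z_i+v_i$, where $v_i\in[0,S_i]$ is any function of $\omega$, the messages, and the public record. We call $S_i$ her *stake*.

The stake covers the whole horizon. It includes preferences over actions, as well as bribes and threats that depend on the public record.

*Definition 2.* A trader is *informed* if she observes $\mu_t$ before reporting in each round $t$. She is *$\eta$-rational* in a strategy profile if no unilateral deviation raises her expected utility by more than $\eta$.

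In a Nash equilibrium every trader is $0$-rational. An equilibrium exists, for instance, whenever states, signals, messages and reports range over finite sets. Our proofs for the markets of Section 3 need only that the truthful report is available.

*Definition 3.* The principal's *regret* is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$

### 2.2 Three obstacles

First, a lone expert can hide part of what she knows.

**THEOREM 1.** *Let $K=2$, let $B,S>0$, and put $k=\lceil4B/S\rceil$. For every market with budget $B$, there is an instance with one informed trader, of stake $S$, in which $\mathrm{Reg}\ge\lfloor T/k\rfloor/8$ whenever she is $(S/8)$-rational.*

PROOF. We may assume $k\le T$. Form $k$ consecutive blocks of $\lfloor T/k\rfloor$ rounds. In instance $j\in\{0,\dots,k\}$, each $\mu_t$ in the first $j$ blocks is $(1,0)$ or $(0,1)$ according to a fresh fair coin. All later $\mu_t$ equal $(\frac12,\frac12)$. For $j\ge1$, the informed trader's $v$ is $S$ times the fraction of failures in block $j$. For $j=0$ it is zero. The other traders send fixed reports.

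Suppose that each instance has an $(S/8)$-rational strategy with regret below the bound. In instance $j$, let $z^j$ be her expected payment and $\rho^j$ the expected fraction of failures in block $j$. Then $\rho^j<1/8$ for $j\ge1$.

In instance $j$ she could ignore the coins of block $j$ and play her strategy for instance $j-1$. Everything the market sees would then be distributed as in instance $j-1$, and her utility would be $z^{j-1}+S/2$. Hence
$$z^j+S\rho^j\ge z^{j-1}+S/2-S/8,$$
so $z^j>z^{j-1}+S/4$. This gives $z^k>B$, a contradiction. ■

Second, the usual deterministic design cannot cope with a crowd. Say that a market *cancels* if all it retains from a past round is the action taken, the outcome, and the reported probabilities for that action.

**THEOREM 2.** *Let $K=2$. For every deterministic market that cancels, there are an instance and a strategy profile in which two informed traders report truthfully and $\mathrm{Reg}\ge\frac14\min\{T,\lfloor n/4\rfloor\}$.*

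PROOF. Form $\lfloor n/2\rfloor$ pairs of traders, all initially *live*, and choose the informed pair uniformly. Action 1 always has success probability $\frac12$. A pair *claims* if it reports $(\frac12,1)$ while everyone else reports $(\frac12,0)$. As long as the informed pair is live, each round goes as follows.

- If a claim by some live pair would cause action 2 to be taken, the first such pair claims and ceases to be live. We set $\mu_t(2)=1$ if that pair is informed, and $\mu_t(2)=0$ otherwise.
- If there is no such pair, the informed pair claims and $\mu_t(2)=1$. Action 1 is taken, and the claim is forgotten.

Once the informed pair is no longer live, $\mu_t$ and all reports equal $(\frac12,0)$.

Until the informed pair is removed, what the market retains does not depend on which pair is informed. At most half of the pairs are removed in the first $\min\{T,\lfloor n/4\rfloor\}$ rounds. So with probability at least $\frac12$ the informed pair survives all of these rounds, and each of them then costs $\frac12$. Some fixed choice of the informed pair does at least as badly as the average. ■

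Third, randomization and competition do not suffice when prices are public.

**EXAMPLE 1.** *Let $\mu_t$ be $(1,0)$ or $(0,1)$ according to a fair coin, and let all $n$ traders be informed. They begin with equal wealth. Each round, a trader's wealth is multiplied by the probability she gave to the observed outcome. The wealth-weighted average report is published as the price, and $B$ is divided in proportion to final wealth. An outside party offers each trader $S$ if the price never leaves $(\frac12,\frac12)$.*

*Suppose that everyone reports $(\frac12,\frac12)$ until the price moves and reports truthfully afterwards. A deviator's share of wealth rises from $1/n$ to at most $2/(n+1)$ and never rises again. She gains less than $B/n$ and loses $S$. So this is an equilibrium whenever $B\le nS$. Its regret is $T/2$ under any rule, randomized or not, that decides from the prices.*

## 3. DEALER MARKETS

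### 3.1 Prior work

For traders without stakes, Chen et al. [2014] obtain myopic truthfulness by randomizing over all actions. Oesterheld and Conitzer [2020] characterize the scoring rules that elicit a recommendation. Hudson [2024] shows that zero-sum competition between equally informed experts supports a deterministic choice.

Work on interested experts has mostly considered a single decision. Boutilier [2012] compensates an expert whose preferences are approximately known, and Cowgill [2026] studies an expert whose stake is private. Wüthrich et al. [n.d.] bound manipulation in terms of the budget and the number of experts. Monroe and Waggoner [2024] combine a forecasting stage with a vote.

In repeated settings, Braverman et al. [2019] show that standard bandit algorithms invite tacit collusion. Collina et al. [2024] obtain guarantees for equilibria in which agents do not react to one another. We know of no earlier decision market that has vanishing average regret in every equilibrium among interested traders, on a budget independent of their number.

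Several of our ingredients are borrowed. The fact that noisy monitoring of small players defeats collusion underlies the anti-folk theorems of Green [1980], Fudenberg et al. [1998] and Pai et al. [2016]. Those results do not apply directly, because our principal may have to follow one trader against all the rest. Chassang and Padró i Miquel [2019] protect whistleblowers by limiting what the principal's response reveals. Breidenbach et al. [2021] raise the cost of bribery by offering the same large reward to each of many watchdogs. Our decision rule and Lemma 1(a) come from the bandit literature [Abe and Long, 1999, Foster and Rakhlin, 2020, Foster et al., 2020]. Lemma 2 is a standard martingale bound, and the weighted average in Section 3.4 is also standard [Cesa-Bianchi and Lugosi, 2006]. The lone claims in Theorem 2 resemble an adversary of Chase and Mehalel [2024].

### 3.2 Common rules

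Each trader receives $T$ *accounts*, so there are $N=nT$ in all. Every round, each account submits a sealed forecast in $[0,1]^K$. An unused account reports $\frac12$ for every action. Each account has a secret *priority*, drawn independently and uniformly from $[0,1]$. Put
$$L=\ln(2nKT^3)>4.$$

A forecast $g_t$ has *loss* $\ell_t(g)=(g_t(a_t)-r_t)^2$ and *error* $e_t(g)=(g_t(a_t)-\mu_t(a_t))^2$. Only the forecast for the action taken is scored.

*Definition 4.* Given prices $p\in[0,1]^K$ and a parameter $\lambda>0$, the *smoothed max rule* takes action $a$ with probability
$$q(a)=\frac1{\lambda(\nu-p(a))},$$
where $\nu>\max_a p(a)$ is the unique number that makes these probabilities sum to one.

**LEMMA 1.** *(a) For every $\mu\in[0,1]^K$,*
$$\max_a\mu(a)-\sum_aq(a)\mu(a)\le\frac{K+1}\lambda+\frac\lambda2\sum_aq(a)(p(a)-\mu(a))^2.$$
*(b) If prices $p'$ give probabilities $q'$ and $\|p-p'\|_\infty\le\Delta$, then $\mathrm{KL}(q'\|q)\le4\lambda^2\Delta^2$.*

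PROOF. (a) Let $d=\mu-p$, and let $b$ maximize $\mu$. By definition, $\sum_aq(a)p(a)=\nu-K/\lambda$ and $p(b)=\nu-1/(\lambda q(b))$. The left side therefore equals
$$\frac K\lambda+\Big(d(b)-\frac1{\lambda q(b)}\Big)-\sum_aq(a)d(a).$$
The bracket is at most $\lambda q(b)d(b)^2/4$, and $-d(a)\le\lambda d(a)^2/4+1/\lambda$.

(b) Since $\nu+\Delta-p'(a)\ge\nu-p(a)$ for every $a$, we have $\nu'\le\nu+\Delta$. By symmetry, $|\nu-\nu'|\le\Delta$. Thus $|1/q(a)-1/q'(a)|\le2\lambda\Delta$, and so $|q(a)-q'(a)|\le2\lambda\Delta\,q(a)$. Now use $\mathrm{KL}(q'\|q)\le\sum_a(q'(a)-q(a))^2/q(a)$. ■

Call a run *typical through round $t$* if, for $g$ equal to the price sequence or to any account's forecasts, every interval $H$ of rounds up to $t$ satisfies
$$\sum_{s\in H}\big(\ell_s(g)-\ell_s(\mu)\big)\ge\frac12\sum_{s\in H}e_s(g)-L.\tag{1}$$
A run is *typical* if this holds through round $T$.

**LEMMA 2.** *Under any strategies, the run is typical with probability at least $1-1/(KT)$.*

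PROOF. With $d=g_s(a_s)-\mu_s(a_s)$,
$$\tfrac12e_s(g)-\big(\ell_s(g)-\ell_s(\mu)\big)=2d\,(r_s-\mu_s(a_s))-\tfrac12d^2.$$
By Hoeffding's lemma, the exponential of the right side has conditional mean at most one. For a fixed $g$ and starting round, Ville's inequality for nonnegative supermartingales bounds the probability that (1) ever fails by $e^{-L}$. There are $(N+1)T\le2nT^2$ such choices. ■

*Definition 5.* While an account is the *dealer*, its forecasts are the prices. After each round, including the last, an eligible account *qualifies* if the dealer's total loss in the current term exceeds that account's loss over the same rounds by more than $L$. If any account qualifies, the one with the highest priority becomes the dealer and begins a new *term*. The market announces each new dealer and nothing else.

Each market will specify which accounts are eligible. An account's lead over the dealer is the play-money profit it would make by trading against the dealer's prices under the quadratic scoring rule.

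Our analysis uses an imaginary account, the *shadow*. It always forecasts $\mu_t$, has its own independent priority, and affects nothing. The shadow is *called* if it qualifies and has higher priority than every real account that qualifies at the same time. Let $C$ be the event that it is ever called. A run is *good through round $t$* if it is typical through $t$ and the shadow has not been called by the end of round $t$.

**LEMMA 3.** *(a) In a typical run, a dealer that is truthful throughout its term is never replaced.*

*(b) If the run is good through round $t$ and the shadow is eligible, the total error of the prices in any one term, up to round $t$, is at most $6L$.*

*(c) Suppose that $\sum_{s\le t}e_s(p)\le E$ whenever the run is good through round $t$. Then*
$$\mathrm{Reg}\le\frac{(K+1)T}\lambda+\frac\lambda2(E+1)+1+T\,\mathbb P(C).$$

PROOF. (a) By (1), no account leads the truth by more than $L$ on any interval.

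(b) Let $s\le t$ be the last round of the term under consideration. No real account qualified after any earlier round of the term. So the shadow did not qualify then either, since it would have been called. Its lead after round $s$ is therefore at most $L+1$. By (1), the total error is at most $2(2L+1)\le6L$.

(c) Let $\tau$ be the first round through which the run is not good, or $T$ if there is none. The total error through round $\tau$ is at most $E+1$. Whether $t\le\tau$ is settled before $a_t$ is drawn, so Lemma 1(a) bounds the expected regret of these rounds by the first two terms. The remaining rounds cost at most $T(\mathbb P(C)+1/T)$. ■

It remains to keep the number of terms small and to show that the shadow is rarely called in equilibrium. For the latter, we use the following deviation.

*Definition 6.* An informed trader *enters with account $x$* if she replaces the forecasts of $x$ by $\mu_t$. In every other respect, including her messages, she behaves as though she had not deviated.

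### 3.3 A market for few traders

Let $J=\lceil\log_2T\rceil+1$ and $\lambda=\sqrt{KT/(nJL)}$. The principal is the first dealer and quotes $\frac12$ for every action. An account is eligible as long as its owner has begun fewer than $J$ terms. The shadow is always eligible. Only the owner of the last dealer is paid. If she has begun $j$ terms, she receives
$$B_j=\big(2(J-j)+5\big)S.$$
The prize falls with $j$ so that a trader will not use up her terms and thereby stop being a threat.

**THEOREM 3.** *This market has budget $(2J+3)S$. In every strategy profile in which two informed traders with stakes at most $S>0$ are $\eta$-rational,*
$$\mathrm{Reg}=O\Big(\sqrt{nKT}\,\log(nKT)+\frac\eta S\,T\log T\Big).$$

PROOF. Fix one of the two traders, and let $P_j$ be the probability that she begins a $j$th term. Consider the deviation in which her dealer account turns truthful at the start of that term. On the event that the term begins, Lemmas 2 and 3(a) give her expected utility at least $B_jP_j-B_1/T$. Without deviating, she gets at most $(B_j+S)P_j-2SP_{j+1}$ on that event. Hence, for $j<J$,
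$$P_{j+1}\le\frac{P_j}2+\frac{B_1/T+\eta}{2S}.$$
Since $2^{1-J}\le1/T$, it follows that $P_J\le(2J+4)/T+\eta/S$.

Next, at most $J$ of a trader's $T$ accounts ever become dealer. So each informed trader $i\in\{1,2\}$ has an account $x_i$ that becomes dealer with probability at most $J/T$. Consider her entering with $x_i$. Couple each of these two deviation runs with the original run by using the same randomness, except that $x_i$ receives the shadow's priority. The public records agree until, in the original run, either $x_i$ becomes dealer or the shadow is called.

Let $D$ be the event that at least one of the following occurs:

- $x_1$ or $x_2$ becomes dealer in the original run;
- one of the two traders begins a $J$th term in the original run;
- one of the two deviation runs is not typical.

Then $\mathbb P(D)\le(6J+10)/T+2\eta/S$.

Outside $D\cup C$, neither deviation changes the deviator's utility. On $C\setminus D$, let $j_i<J$ be the number of terms that trader $i$ has begun before the first call. In her deviation run, $x_i$ becomes dealer at that moment and remains so, and she is paid $B_{j_i+1}$. In the original run the two traders together are paid at most $\max_iB_{j_i+1}+2S$, and $v_1+v_2\le2S$. Their gains from deviating therefore sum to at least
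$$\min_iB_{j_i+1}-4S\ge S.$$

All utilities of these traders lie in $[0,(2J+4)S]$. Taking expectations,
$$2\eta\ge S\big(\mathbb P(C)-\mathbb P(D)\big)-2(2J+4)S\,\mathbb P(D).$$
Thus $\mathbb P(C)=O(J^2/T+J\eta/S)$.

There are at most $nJ+1$ terms, so Lemma 3 applies with $E=6L(nJ+1)$. It gives regret $O(\sqrt{nKTJL}+J^2+J\eta T/S)$, which implies the claim. ■

### 3.4 A market for many traders

When $n$ exceeds $T$, we cannot give every trader a turn as dealer. Averaging the forecasts is robust to a crowd, but it exposes an account once that account carries much weight. We therefore average only while every account is small.

#### 3.4.1 Construction

Put
$$\epsilon=\frac{(K^2L)^{1/4}}{T^{1/8}},\qquad\lambda=\frac K\epsilon,\qquad m=\Big\lceil\frac{K\sqrt T}{\epsilon^2}\Big\rceil=\Big\lceil\frac{T^{3/4}}{\sqrt L}\Big\rceil.$$
We assume $\epsilon\le1$, since otherwise the bounds below hold trivially. Then $\sqrt T\ge4L$, and
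$$32\le8L\le m\le\frac{2K\sqrt T}{\epsilon^2}\le T^{3/4}.$$

**Opening phase.** Account $y$ has weight $w_y=\exp(-\frac1m\sum_s\ell_s(y))$, where the sum is over the rounds played so far. Let $Z=\sum_yw_y$. The prices are the weighted average of the forecasts, and they are not announced. After each of the rounds $m,2m,\dots$, the principal makes a *check*. He draws a fresh secret threshold $\theta$ uniformly from $[1/m,2/m]$. The *leader* is the heaviest account, with ties broken by priority. If its weight is at least $\theta Z$, it becomes the first dealer and the opening phase ends.

**Dealer phase.** The *finalists* are the accounts whose total loss in the opening phase exceeds the leader's by at most $L$. The eligible accounts are the finalists that have not yet been dealer.

**Payment.** The owner of the last dealer receives $B$. If there never is a dealer, nobody is paid.

**THEOREM 4.** *Consider any strategy profile, and let $I$ be a nonempty set of informed, $\eta$-rational traders. Suppose that for some $\kappa>0$,*
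$$(|I|-1)B-\sum_{i\in I}S_i\ge\kappa|I|B>0.$$
*Then, whatever the other traders do,*
$$\mathrm{Reg}\le\frac{129\,\epsilon+\eta/B}\kappa\,T.$$
*In particular, if two informed traders have stakes at most $S>0$ and $B=3S$, then every Nash equilibrium has regret $O\big(\sqrt K\,T^{7/8}\log^{1/4}(nKT)\big)$.*

The condition also measures resistance to bribery. The principal spends at most $B$, but the guarantee survives until the informed traders' combined stakes approach $(|I|-1)B$.

#### 3.4.2 Regret when the shadow is not called

Give the shadow a weight $w_*$ by the same formula, without counting it in $Z$. We now also say that the shadow is called at a check if it outranks the leader, by weight and then priority, and $w_*\ge\theta Z$. In the dealer phase, it is eligible if it meets the loss condition for finalists.

**LEMMA 4.** *Until the opening phase ends or the shadow is called, including at the check where this happens, every account and the shadow have weight at most $6Z/m$.*

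PROOF. Initially all of these weights equal $Z/N\le Z/m$. After a check that neither ends the phase nor calls the shadow, all are below $\theta Z\le2Z/m$. In the next $m$ rounds no weight rises, and $Z$ falls by a factor of at most $e$. ■

**LEMMA 5.** *Under any strategies, $\mathrm{Reg}\le19\,\epsilon T+T\,\mathbb P(C)$.*

PROOF. Suppose the run is good through round $t$. First consider the opening-phase rounds up to $t$. The function $g\mapsto\exp(-(g-r)^2/m)$ is concave on $[0,1]$ because $m\ge2$. By Jensen's inequality,
$$Z\le N\exp\Big(-\frac1m\sum_s\ell_s(p)\Big).$$
Lemma 4 gives $w_*\le Z$, so $\sum_s(\ell_s(p)-\ell_s(\mu))\le m\ln N\le mL$. By (1), the total error of the prices in these rounds is at most $2(m+1)L\le3mL$.

If the opening phase ends, each finalist has weight at least $e^{-L/m}Z/m$ at that time. So in every run there are at most $2m$ finalists, and hence at most $2m$ terms. By (1) applied to the leader, the shadow is eligible. Lemma 3(b) then bounds the total error in the dealer phase by $12mL$.

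We may thus apply Lemma 3(c) with $E=15mL$. We have $(K+1)T/\lambda\le2\epsilon T$ and $1\le\epsilon T$. Finally,
$$\frac\lambda2(E+1)\le8\lambda mL\le\frac{16K^2L\sqrt T}{\epsilon^3}=16\,\epsilon T.\qquad■$$

#### 3.4.3 Entry is invisible unless it wins

The next lemma is the heart of the argument. Up to a small error, entering replaces a trader's utility by at least $B$ on the event $C$ and leaves it unchanged elsewhere. The event $C$ is the same for all traders.

**LEMMA 6.** *Fix any strategy profile and an informed trader $i$ whose utility is always at most $U$, where $U\ge B$. She has an account such that entering with it raises her expected utility by at least*
$$\mathbb E\big[(B-u_i)\mathbf 1_C\big]-55\,\epsilon U,$$
*where the expectation is taken in the original profile.*

PROOF. At most $2m$ accounts ever become dealer. So she has an account $x$ that does so with probability at most $2m/T\le2\epsilon$. Write $f_x$ for its original forecast. In the opening phase, put
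$$Z'=Z-w_x+w_*,\qquad p'=p+\frac{w_*(\mu-p)-w_x(f_x-p)}{Z'}.$$
These are the total weight and the prices that result when the shadow takes the place of $x$. Whenever Lemma 4 applies,
$$|Z'-Z|\le\frac{6Z}m,\qquad Z'\ge\frac Z2,\qquad\|p'-p\|_\infty\le\frac{24}m.\tag{2}$$

Define a *hybrid run* that follows the original strategies and rules with one exception. During the opening phase, until the shadow is called, its actions are drawn using $p'$ instead of $p$. Lemma 4 holds on every path, so it also holds in the hybrid run.

*The hybrid run is close to the original run.* The two differ only in the conditional distributions of the actions. By Lemma 1(b) and the chain rule, the KL divergence between their complete histories is at most $4\lambda^2(24/m)^2T$. By Pinsker's inequality, their total variation distance is at most
$$24\sqrt2\,\lambda\sqrt T/m\le34\,\epsilon.$$

*The hybrid run can be coupled with the deviation run.* Let the trader enter with $x$. Use the same $\omega$, thresholds, action draws and outcome draws in both runs. In the deviation run, give $x$ the shadow's priority, and leave the other priorities unchanged.

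As long as the public records agree, the probabilities $\mu_t$, the messages, and the forecasts of all accounts other than $x$ also agree. Moreover, $x$ in the deviation run has the losses that the shadow has in the hybrid run. In the opening phase, up to the first call, both runs then draw their actions using $p'$.

At a check, let $W$ be the largest weight among the accounts and the shadow in the hybrid run. Call the check *unlucky* if $\theta$ lies between $W/Z$ and $W/Z'$. By Lemma 4 and (2),
$$\Big|\frac WZ-\frac W{Z'}\Big|=\frac WZ\cdot\frac{|Z'-Z|}{Z'}\le\frac{72}{m^2}.$$
The threshold is fresh and has density $m$, and there are at most $T/m$ checks. So the probability of an unlucky check, up to and including the first call, is at most $72T/m^2\le18\epsilon$.

At a check that is not unlucky, there are two cases. If $W<\theta Z$, both runs continue in the opening phase. If $W\ge\theta Z$, consider the highest ranked among the accounts and the shadow:

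- If it is the shadow, then the shadow is called, and $x$ becomes dealer in the deviation run.
- If it is $x$, then $x$ becomes dealer in the hybrid run.
- Otherwise, both runs appoint the same dealer. They have the same finalists apart from $x$. In the deviation run, $x$ is a finalist exactly when the shadow is eligible in the hybrid run.

In the last case the runs have the same prices in the dealer phase. They also make the same appointments, until either $x$ becomes dealer in the hybrid run or the shadow is called. At a call, $x$ becomes dealer in the deviation run.

*Comparing utilities.* For the original and hybrid runs, define
$$X=\big(B\,\mathbf 1_C+u_i\,\mathbf 1_{C^c}\big)\cdot\mathbf 1\{x\text{ never becomes dealer}\}\in[0,U].$$
Suppose that no check is unlucky and the deviation run is typical. We claim that the trader's utility in the deviation run is at least the hybrid run's $X$. This is immediate if $x$ becomes dealer in the hybrid run, so assume that it does not. If there is no call, the public records, messages and payments coincide. If there is a call, her truthful account becomes dealer and wins $B$ by Lemma 3(a).

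The deviation run fails to be typical with probability at most $1/T\le\epsilon$. Her expected utility from entering is therefore at least
$$\mathbb E_{\rm hybrid}X-19\epsilon U\ \ge\ \mathbb E_{\rm original}X-53\epsilon U\ \ge\ \mathbb E\big[B\mathbf 1_C+u_i\mathbf 1_{C^c}\big]-55\epsilon U.$$
Subtracting $\mathbb E\,u_i$ completes the proof. ■

PROOF OF THEOREM 4. Apply Lemma 6 to each $i\in I$ with $U=B+S_i$, and sum. There is only one prize, so $\sum_{i\in I}u_i\le B+\sum_{i\in I}S_i$. Also $\sum_{i\in I}(B+S_i)\le2|I|B$. Thus
$$|I|\eta\ \ge\ \mathbb P(C)\Big((|I|-1)B-\sum_{i\in I}S_i\Big)-110\,\epsilon|I|B.$$
It follows that $\mathbb P(C)\le(110\epsilon+\eta/B)/\kappa$. Since $\kappa\le1$, Lemma 5 gives the bound. For two traders and $B=3S$, take $\kappa=1/6$. ■

### 3.5 Specialists

So far, some trader has known which action is best. We can drop this assumption by running a separate market for each action. A *specialist in action $a$* observes $\mu_t(a)$ before reporting, and need know nothing else.

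Run $K$ copies of the market of Section 3.4, each with its own accounts, coins and prize. Copy $a$ prices only action $a$. It counts losses and errors only in rounds where $a_t=a$. The smoothed max rule is applied to the resulting $K$ prices.

**THEOREM 5.** *Give each copy the prize $3S>0$, for a total budget of $3KS$. Suppose that each action has $2K$ specialists who are $\eta$-rational and have stakes at most $S$. Then, whatever the other traders do,*
$$\mathrm{Reg}=O\big((K^2\epsilon+K\eta/S)\,T\big).$$

PROOF. Give copy $a$ its own shadow, and let $C_a$ be the event that it is called. Lemma 2 holds in each copy, because uncounted rounds contribute zero to both sums in (1). So all copies are typical with probability at least $1-1/T$. While all copies are good, the argument of Lemma 5 bounds the total error in each by $15mL$. Lemma 3(c), with $E=15KmL$, gives
$$\mathrm{Reg}\le19K\epsilon T+T\sum_a\mathbb P(C_a).$$

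The proof of Lemma 6 applies to a specialist who enters copy $a$, with $B=3S$ and $U=(3K+1)S$. Indeed, the other copies depend only on $\omega$, the public record and their own coins, so they agree across the coupled runs. Sum over the $2K$ specialists in $a$. Their payments total at most $3KS$, and their stakes total at most $2KS$. Hence
$$2K\eta\ \ge\ (6KS-5KS)\,\mathbb P(C_a)-110K(3K+1)\epsilon S.$$
So $\mathbb P(C_a)\le2\eta/S+110(3K+1)\epsilon$, which gives the claim. ■

The proof asks for more than two specialists because the prizes of the other copies can serve as bribes.

## 4. CONCLUSION

We showed that a repeated decision market can work without a single disinterested trader. If reports are sealed and two informed traders have bounded stakes, a prize of three times that bound gives vanishing average regret in every equilibrium. The regret bound grows only with a power of the logarithm of the number of other traders, however they behave. We also showed that one informed trader does not suffice on such a budget.

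Our guarantees are asymptotic, and the constants are large. We do not know whether the exponent $7/8$ can be improved while keeping a budget of $O(S)$ and a logarithmic dependence on $n$. We also have not shown that a budget proportional to $S$ is necessary when two traders are informed. Theorem 2 concerns truthful reports in markets that cancel, so it leaves open whether some other deterministic market can match Theorem 4.

Two assumptions deserve further study. First, the informed traders must remain rivals. Two traders who can bind themselves to share the prize act as one, and Theorem 1 then applies to them. Second, they must know the success probabilities, at least for their own action. It would be valuable to extend these markets to settings where even a single action's success probability can be learned only by combining the signals of several interested traders.
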